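\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\COST}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmax}{C_{\max}}

\title{Min-Sum Set Cover on Parallel Machines:\\
A Simple 4-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{Parallel Min-Sum Set Cover}, in which sets are scheduled on
$m$ machines, without precedence constraints, so as to minimize the weighted
sum of the covering times of the elements. Szyfelbein proved that an
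$\alpha$-approximation for \textsc{Parallel Densest Subfamily} yields a
$4\alpha$-approximation for this problem. With the help of multiple-knapsack
algorithms, this gave the ratios $\frac{4e}{e-1}+\epsilon$ on identical
machines and $4(\frac{e}{e-1})^2+\epsilon$ on unrelated machines. We give a
short, self-contained proof of a stronger statement: repeatedly making the
best insertion of a single set is a deterministic polynomial-time
$4$-approximation, even on unrelated machines. The analysis averages one
inequality and uses neither a subproblem nor a linear program. The ratio
matches the known hardness bound for one machine. We also include a short
proof of the $4\alpha$ bound for the original greedy scheme.
\end{abstract}

\section{Introduction}

Suppose that a library wants to put $n$ texts online. The texts are printed in
$k$ volumes, and the same text may appear in several of them. The library owns
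$m$ scanners, each handling one volume at a time, and the duration of a scan
depends on both the volume and the scanner. A text becomes available once some
volume containing it has been scanned in full. Which volumes should go to
which scanner, and in what order, to make the average wait for a text as short
as possible? This is the \textsc{Parallel Min-Sum Set Cover} (PMSSC) problem,
introduced by Szyfelbein~\cite{Szy}.

\subsection{Our results and techniques}

The main result of~\cite{Szy} is that PMSSC can be approximated within
$\frac{4e}{e-1}+\epsilon\approx 6.33$ on identical machines and within
$4(\frac{e}{e-1})^2+\epsilon\approx 10.01$ on unrelated machines. Its proof
has three layers. A histogram argument reduces PMSSC, at the loss of a factor
$4$, to \textsc{Parallel Densest Subfamily} (PDS). Guessing a budget reduces
PDS to maximum coverage with multiple knapsacks. For identical machines, the
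latter problem is handled by the submodular multiple knapsack algorithm
of~\cite{SZZ}. For unrelated machines it is handled by an exponential-size
configuration LP. This LP is solved approximately by the ellipsoid method,
with the algorithm of~\cite{KMN} as a separation oracle, and the solution is
rounded by a randomized procedure which is then derandomized.

In Section~\ref{sec:scheme} we replace all three layers by one lemma and
obtain the ratio $4$ in both machine models (Theorem~\ref{thm:main}). The
algorithm only inserts single sets into a schedule. To analyze it, we take a
set that an optimal schedule runs on machine $j$ during $[a,b]$, and we try
inserting it on the same machine of the current schedule, at a uniformly
random moment of $[2a,2b]$. Summed over the optimal sets, these trials save in
expectation at least $\COST-2\cdot\OPT$, and the delays they cause add up to
at most $\COST/2$. So some insertion makes progress whenever
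$\COST>4\cdot\OPT$. The proof invokes no outside result.

Since $4\le 4\alpha$, the reduction to PDS is no longer needed to approximate
PMSSC. It is also a statement about a particular greedy algorithm, however,
and in Section~\ref{sec:greedy} we prove it in that form, without histograms.
The further results of~\cite{Szy}, on approximating the two subproblems
themselves and on precedence constraints, are not treated here.

\subsection{Related Work}

For one machine with unit costs and weights, the problem is \textsc{Min-Sum
Set Cover}. Feige, Lov\'asz and Tetali~\cite{FLT} gave the histogram proof
that the greedy algorithm has ratio $4$, and showed that ratio $4-\epsilon$ is
NP-hard to achieve for every $\epsilon>0$. Happach, Hellerstein and
Lidbetter~\cite{HHL} extended the histogram proof to a $4\alpha$ bound for
general min-sum ordering problems. Bansal, Batra, Farhadi and
Tetali~\cite{BBFT} obtained the ratio $4$ for \textsc{Min-Sum Set Cover} by LP
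rounding.

The work closest to ours is that of Munagala, Babu, Motwani and
Widom~\cite{MBMW}, who proved that local search is a
$(4+\epsilon)$-approximation on one machine with arbitrary costs. The use of
insertions and the case $m=1$ of Lemma~\ref{lem:progress} are due to them.
They write the insertion inequalities as a linear program and bound its value
through the dual. Hellerstein, Lidbetter and Witter~\cite{HLW} give an account
of this analysis and extend it to a class of submodular functions, still on
one machine. Our averaging can be read as an explicit choice of dual
multipliers. What we add is a direct form of the argument in which the
uncovered weight is split among the machines. Each insertion is charged only
to the share of its own machine, and so nothing is lost in passing to $m$
unrelated machines. We know of no earlier improvement on the ratios
of~\cite{Szy}.

The proof in Section~\ref{sec:greedy} compares the greedy schedule at time $t$
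with the optimum at a proportionally earlier time and integrates over $t$. We
take this idea from the analysis of adaptive submodular cover by Al-Thani, Cui
and Nagarajan~\cite{ACN}, which builds on work of Im, Nagarajan and van der
Zwaan~\cite{INZ}.

\subsection{Motivation and Applications}

Uses of PMSSC in testing, fault diagnosis and release planning are described
in~\cite{Szy}. In such settings a schedule is often already at hand, and
Lemma~\ref{lem:progress} applies to it regardless of its origin.
\begin{enumerate}
\item \textbf{Improving a schedule:} The best insertion never raises the
cost, so it can safely be applied to the output of any heuristic.
\item \textbf{Certifying a schedule:} If no insertion lowers the cost of a
feasible schedule, which is easy to check, then that cost is at most
$4\cdot\OPT$.
\end{enumerate}

\section{Preliminaries}

We follow the notation of~\cite{Szy}. An instance of PMSSC has a universe
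$\cU$ of $n$ elements with weights $w\colon\cU\to\mathbb N$, a family $\cS$ of
$k$ sets whose union is $\cU$, and $m$ machines with costs (processing times)
$c\colon\cS\times[m]\to\mathbb N$. Costs and weights are positive integers
written in binary.\footnote{The proof of Theorem~\ref{thm:main} is also valid
when zero costs and weights are allowed.} We put $w(X)=\sum_{u\in X}w(u)$ for
$X\subseteq\cU$. The machines are \emph{identical} if $c(S,j)$ does not depend
on $j$, in which case we may assume $m\le k$. In the general case they are
called \emph{unrelated}.

A \emph{schedule} $\pi$ gives each machine $j$ a sequence $\pi(j)$ of sets,
which the machine processes in order, starting at time $0$ and without pauses.
The \emph{covering time} $\ct(\pi,u)$ is the first moment at which a set
containing $u$ finishes. The schedule is \emph{feasible} if it covers every
element, and its cost is then
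\[
  \COST(\pi)=\sum_{u\in\cU}w(u)\cdot\ct(\pi,u).
\]
The least cost of a feasible schedule is the integer $\OPT$.

We allow a schedule to contain several copies of a set. This is harmless,
since keeping only an earliest-finishing copy of each set increases no
covering time. Throughout, $\sigma$ is an optimal schedule in which each set
occurs at most once.

The last definition is used only in Section~\ref{sec:greedy}. An
\emph{assignment} $\cF$ gives each machine $j$ a subfamily
$\cF(j)\subseteq\cS$, and its \emph{makespan} is
$\Cmax(\cF)=\max_j\sum_{S\in\cF(j)}c(S,j)$. Given $\cR\subseteq\cU$, the PDS
problem asks for a nonempty assignment of maximum \emph{density}, that is, the
weight it covers in $\cR$ divided by its makespan. An $\alpha$-approximation
returns an assignment with at least $1/\alpha$ times the maximum density.

\section{A direct scheme for approximating PMSSC}
\label{sec:scheme}

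An \emph{insertion} adds one copy of one set to a schedule, at any position in
the sequence of any machine. Insertions preserve feasibility. Here is the
whole algorithm.

\medskip
\begin{algorithm}[H]
\caption{Best insertion for PMSSC}
\label{alg:insertion}
\textbf{Input:} A PMSSC instance $(\cU,\cS,m,c,w)$

Let $\pi$ place all sets on machine $1$ in any order, and let
$Z\gets\COST(\pi)$

\For{$N=2k\lceil\log_2(Z+1)\rceil$ \textnormal{rounds}}{
Replace $\pi$ by a cheapest schedule obtainable from $\pi$ by one insertion
}

\Return $\pi$, keeping only an earliest-finishing copy of each set
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:insertion} is a deterministic polynomial-time
$4$-approximation for PMSSC on unrelated machines.
\end{theorem}

The proof rests on the following bound for a single round.

\begin{lemma}\label{lem:progress}
Let $\pi$ be a feasible schedule, and let $\delta$ be the largest decrease of
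its cost achievable by one insertion. Then
\[
  \delta\ \ge\ \frac{\COST(\pi)-4\cdot\OPT}{2k}.
\]
\end{lemma}

\begin{proof}
An insertion at the end of a sequence delays nothing, so $\delta\ge0$. For
each element $u$, fix a machine $j(u)$ on which $\pi$ finishes a set
containing $u$ at time $\ct(\pi,u)$. Let
\[
  W_j(t)=w\bigl(\{u\in\cU : j(u)=j,\ \ct(\pi,u)>t\}\bigr)
\]
be the weight still waiting for machine $j$ at time $t$. Each element $u$ is
counted in exactly one of these functions, for $\ct(\pi,u)$ units of time.
Hence
\begin{equation}\label{eq:area}
  \sum_{j=1}^m\int_0^\infty W_j(t)\,dt=\COST(\pi).
\end{equation}

Assign each element $u$ to one set that contains it and finishes in $\sigma$
at time $\ct(\sigma,u)$, and let $X_S$ consist of the elements assigned to
$S$. Fix a set $S$ of $\sigma$. Say that $\sigma$ runs it on machine $j$
during $[a,b]$, so that $c(S,j)=b-a$ and $\ct(\sigma,u)=b$ for all $u\in X_S$.

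For a real $t\ge0$, insert $S$ into $\pi(j)$ directly after the sets that
finish there by time $t$, or at the front if there are none. The new copy
covers all of $X_S$ by time $t+c(S,j)$. The only sets that move are those that
finished on machine $j$ after time $t$, and they move by $c(S,j)$. So the
covering time of an element outside $X_S$ grows by at most $c(S,j)$, and it
can grow only if the element is counted in $W_j(t)$. Therefore
\begin{equation}\label{eq:insert}
  \delta\ \ge\ \sum_{u\in X_S}w(u)\bigl(\ct(\pi,u)-t-c(S,j)\bigr)
  \ -\ c(S,j)\cdot W_j(t),
\end{equation}
whatever the signs of the terms in the sum.

Average~\eqref{eq:insert} over $t$ uniform in $[2a,2b]$. This interval has
length $2c(S,j)$, and the mean of $t+c(S,j)$ is $(a+b)+(b-a)=2b$. We get
\begin{equation}\label{eq:average}
  \delta\ \ge\ \sum_{u\in X_S}w(u)\bigl(\ct(\pi,u)-2\ct(\sigma,u)\bigr)
  \ -\ \frac12\int_{2a}^{2b}W_j(t)\,dt .
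\end{equation}

Finally, add up~\eqref{eq:average} over the at most $k$ sets of $\sigma$. The
sets $X_S$ partition $\cU$. The intervals $[2a,2b]$ belonging to the same
machine have disjoint interiors, so by~\eqref{eq:area} the integrals total at
most $\COST(\pi)$. Thus
\[
  k\cdot\delta\ \ge\ \COST(\pi)-2\cdot\OPT-\tfrac12\COST(\pi),
\]
which is the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $D_i$ be the value of $\COST(\pi)-4\cdot\OPT$ after $i$ rounds. Then
$D_0\le Z$, and Lemma~\ref{lem:progress} gives
$D_{i+1}\le(1-\frac1{2k})D_i$. As $(1-\frac1{2k})^{2k}\le\frac12$, we have
\[
  D_N\ \le\ 2^{-\lceil\log_2(Z+1)\rceil}\cdot Z\ <\ 1 .
\]
But $D_N$ is an integer, so $D_N\le0$. Removing the extra copies keeps the
schedule feasible and does not raise its cost, so the output costs at most
$4\cdot\OPT$.

Since $Z\le w(\cU)\cdot\sum_{S\in\cS}c(S,1)$, the number $N$ of rounds is
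polynomial in the length of the input. The schedule never has more than $k+N$
entries, so a round compares at most $k(k+N+m)$ schedules, each of polynomial
size.\qed
\end{proof}

\subsection{Approximating PMSSC via PDS}
\label{sec:greedy}

We now turn to the greedy scheme of~\cite{Szy}. This subsection and the proof
above are independent of each other.

\medskip
\begin{algorithm}[H]
\caption{The greedy scheme of Szyfelbein}
\label{alg:greedy}
\textbf{Input:} A PMSSC instance and an $\alpha$-approximation $\cA$ for PDS

Start from the empty schedule $\pi$

\While{\textnormal{the set $\cR$ of elements not covered by $\pi$ is
nonempty}}{
Let $\cF$ be the output of $\cA$ on $\cR$, and append $\cF(j)$ to $\pi(j)$ for
all $j\in[m]$
}

\Return $\pi$
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{Szy}}]\label{thm:greedy}
Algorithm~\ref{alg:greedy} returns a feasible schedule of cost at most
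$4\alpha\cdot\OPT$.
\end{theorem}

\begin{proof}
Suppose that iteration $i$ starts with the uncovered set $\cR_i$, appends an
assignment of makespan $c_i$, and newly covers $\cX_i$. The maximum density is
positive, so $\cX_i\neq\emptyset$ and there are at most $n$ iterations. Put
$\ell_i=c_1+\dots+c_i$ and $\ell_0=0$. The elements of $\cX_i$ are covered by
time $\ell_i$, and $\cR_i$ is the disjoint union of the $\cX_p$ with $p\ge i$.
Hence
\[
  \COST(\pi)\ \le\ G:=\sum_i\ell_i\cdot w(\cX_i)=\sum_i c_i\cdot w(\cR_i).
\]

Let $W^*(s)$ be the weight that $\sigma$ has not covered by time $s$, so that
$\int_0^\infty W^*(s)\,ds=\OPT$. The sets that $\sigma$ finishes by time $s$,
if there are any, form an assignment of makespan at most $s$. By the guarantee
of $\cA$, its density in $\cR_i$ is at most $\alpha\cdot w(\cX_i)/c_i$. So for
every $s\ge0$,
\[
  w(\cR_i)\ \le\ W^*(s)+\alpha s\cdot\frac{w(\cX_i)}{c_i}.
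\]
Substitute $s=t/(2\alpha)$ and integrate over $t\in[\ell_{i-1},\ell_i]$, using
$t\le\ell_i$ in the last term:
\[
  c_i\cdot w(\cR_i)\ \le\
  \int_{\ell_{i-1}}^{\ell_i}W^*\Bigl(\frac{t}{2\alpha}\Bigr)\,dt
  +\frac12\,\ell_i\cdot w(\cX_i).
\]
Summing over $i$ gives $G\le2\alpha\cdot\OPT+G/2$, that is,
$G\le4\alpha\cdot\OPT$.\qed
\end{proof}

\subsection{Main Results}

Identical machines are a special case of unrelated ones, so
Theorem~\ref{thm:main} alone gives both guarantees
of~\cite[Corollary~2]{Szy}, with a better constant.

\begin{corollary}
PMSSC has a deterministic polynomial-time approximation algorithm with ratio
\begin{itemize}
\item $4<\frac{4e}{e-1}$ on identical machines,
\item $4<4\bigl(\frac{e}{e-1}\bigr)^2$ on unrelated machines.
\end{itemize}
\end{corollary}

Both models contain \textsc{Min-Sum Set Cover}, as the case $m=1$ with unit
costs and weights. By the hardness result of~\cite{FLT} stated in the
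introduction, no constant below $4$ is attainable in either model unless
$P=NP$.

\section{Conclusions and open problems}

Averaging one insertion inequality shows that PMSSC can be approximated on
unrelated machines within the same optimal factor $4$ as on a single machine.

Two questions remain. First, the number of rounds of
Algorithm~\ref{alg:insertion} depends on the bit length of the costs and
weights. Can the ratio $4$ be reached in strongly polynomial time, as it is by
the greedy algorithm for $m=1$? Second, inequality~\eqref{eq:insert} relies on
an insertion delaying just one machine, and only by the cost of the inserted
set. This can fail in the presence of precedence constraints or release dates,
and it would be interesting to find local moves suited to those variants.

\end{document}
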